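# Tight Bounds on the Size of Reduced Subproblems in Parallel Model Predictive Control with a Single Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Axehill compute the Newton step in Model Predictive Control in logarithmic time by replacing each block of stages with one stage, whose size does not depend on the block length. This paper determines how far that reduction extends beyond quadratic costs. The plant is fixed, has $n$ states and one input, and satisfies generic algebraic conditions. Each stage carries one varying linear cost coefficient.

For every strongly convex input cost that is not quadratic, an exact continuous reduction of $s$ stages needs $s$ real numbers, so nothing can be saved. For stable plants with rational entries, the size needed for accuracy $\varepsilon$, in the worst case over block lengths, is found up to constant factors. It is $\Theta(\log(1/\varepsilon))$ real numbers for input bounds and $\Theta(\log^{2n/(2n+1)}(1/\varepsilon))$ for a logarithmic barrier with rational parameters. Matching bounds in bits hold without any continuity assumption. For an integrator with input bounds, the size is at least a power of $1/\varepsilon$.

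## 1 Introduction

Model Predictive Control (MPC) requires an optimal control problem to be solved at every sample. A natural way to share this work between processors is to cut the horizon into blocks. In [1], each block of an equality constrained quadratic problem is solved as a function of its boundary values and is then replaced by a single stage. That stage has a size independent of the block length, and it is formed before anything is known about the other blocks. These two properties give a non-iterative Newton step in $\mathcal O(\log N)$ time for horizon $N$. More general constraints and unstable plants are named in [1] as topics for further work.

Related eliminations of quadratic problems are found in [2, 3, 4, 5]. Inequality constraints are usually handled by an outer iteration that repeats the elimination [5, 6, 7]. Block value functions can be combined in a tree for general costs as well [4], so the outer iteration could be avoided if these functions had short descriptions.

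Three kinds of description are known.

- Multiparametric programming lists the pieces of the value function [8]. A large number of pieces is not a lower bound on the size of other descriptions.
- Exponential decay of sensitivity [9, 10] allows all but $\mathcal O(\log(1/\varepsilon))$ stages to be ignored.
- Smooth value functions can be expanded in power series [11]. A general analytic function of $2n$ boundary values needs on the order of $\log^{2n}(1/\varepsilon)$ coefficients [12].

To the best of the author's knowledge, no lower bounds that cover all descriptions of such blocks have been given.

This paper makes two main contributions, both for single-input plants that satisfy the generic conditions in Section 2. First, exact reduction is shown to characterize quadratic costs among all strongly convex input costs. Second, the optimal size of an approximate reduction is determined for stable plants with rational entries. With $L=\log_2(1/\varepsilon)$, the worst case over all block lengths is as follows.

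| Input cost | Real numbers | Bits |
|---|---|---|
| Quadratic | $\Theta(1)$ | $\Theta(L)$ |
| Logarithmic barrier, or any other rational penalty (Section 2) | $\Theta(L^{1-1/(2n+1)})$ | $\Theta(L^{2-1/(2n+1)})$ |
| Quadratic with input bounds | $\Theta(L)$ | $\Theta(L^2)$ |

Hence ignoring the interior of a block is optimal in order for input bounds. For barriers, a combination of truncation and power series does better than either, and it is optimal in order.

Several tools are borrowed. Counting real-valued messages follows [13, 14], and the use of the Borsuk–Ulam theorem follows [15]. The argument with translates in Appendix A.1 is the one behind the Darmois–Koopman–Pitman theorem on sufficient statistics [16]. Appendix A.2 is an accessibility argument in the style of [17]. It is related to the known approximation of symplectic maps by compositions of shears [18], but here only one scalar per stage is free.

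Throughout, $|\cdot|$ is the Euclidean norm. The symbols $C,C_1,\dots$ denote positive constants, and $C$ may change between occurrences. All constants, including those in $\mathcal O$ and $\Theta$, may depend on the plant, the costs and the range of the data. They never depend on the block length or on $\varepsilon$.

## 2 Problem Formulation

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^n$ and $Q=Q^T\succeq0$ be fixed. A block of length $s$ with data $f\in\mathbb R^s$ and boundary parameter $\theta=(x,\lambda)\in\mathbb R^{2n}$ is the problem

$$
\begin{aligned}
W_f(\theta)=\min_u\ &\sum_{t=0}^{s-1}\Big(\tfrac12x_t^TQx_t+\varphi(u_t)-f_tu_t\Big)+\lambda^Tx_s\\
\text{s.t. }\ &x_0=x,\qquad x_{t+1}=Ax_t+Bu_t .
\end{aligned}\tag{1}
$$

The coefficient $f_t$ can represent a price or an input reference. The input cost $\varphi:\mathbb R\to(-\infty,\infty]$ is closed and proper, and $\varphi(u)-ru^2/2$ is convex for some $r>0$. The map $g=(\partial\varphi)^{-1}$ is therefore nondecreasing and $1/r$-Lipschitz on $\mathbb R$. Three cases are singled out.

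- The cost is *quadratic* if $g$ is affine. This includes an input that is fixed to one value.
- *Input bounds* means that $\varphi(u)=ru^2/2$ for $|u|\le1$ and $\varphi(u)=\infty$ otherwise.
- The cost is a *rational penalty* if its domain is an open interval containing $0$, and $\varphi'$ is a non-affine rational function with rational coefficients that maps this interval onto $\mathbb R$. Examples are $ru^2/2-\mu\log(1-u^2)$ and $ru^2/2+\mu u^4$, with rational $r,\mu>0$.

Define

$$
\Gamma=\begin{bmatrix}A^{-1}&0\\QA^{-1}&A^T\end{bmatrix},\qquad e=\begin{bmatrix}B\\0\end{bmatrix},\qquad y(x,\lambda)=B^T\lambda .
$$

Each theorem states which of the following assumptions it uses.

**Assumption 1.** $A$ is invertible and $B^TQA^{-1}B\neq0$.

**Assumption 2.** The spectral radius of $A$ is less than one.

**Assumption 3.** The entries of $A,B,Q$ are rational, and the linear forms $y\circ\Gamma^i$, $0\le i<2n$, are linearly independent.

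**Remark 1.** Assumption 1 and the independence in Assumption 3 fail only on a proper algebraic set. To see that the set is proper, let $A$ be diagonal with distinct rational entries in $(0,1)$, $B=(1,\dots,1)^T$ and $Q=I$. Then $B^TQA^{-1}B>0$, and $(\Gamma,y)$ splits into observable $2\times2$ blocks with disjoint spectra. All three assumptions hold for this plant.

## 3 Problem decomposition

### 3.1 Solution of a subproblem

Set $\lambda_s=\lambda$ and $\lambda_t=Qx_t+A^T\lambda_{t+1}$. Elimination of the states gives $B^T\lambda_{t+1}=(Mu+E\theta)_t$. Here $M\succeq0$ is the Hessian of the state cost in $u$, and $E\in\mathbb R^{s\times2n}$ has rows $E_t$. The unique optimal input $u=u(f,\theta)$ is characterized by

$$
u=g(f-E\theta-Mu),\tag{2}
$$

where $g$ acts on each component. By strong convexity, $u$ is $1/r$-Lipschitz in $f$. The value function is continuously differentiable, and

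$$
\nabla_fW_f=-u,\qquad \nabla_\theta W_f=(\lambda_0,x_s)=E^Tu+(\text{a fixed linear function of }\theta).\tag{3}
$$

For $v\in\mathbb R^s$, the input $\bar u=g(v)$ is optimal at $\theta=0$ for the data

$$
f=v+Mg(v).\tag{4}
$$

Let $\delta u_t$ and $z_t=(\delta x_t,\delta\lambda_t)$ be deviations from this solution. For invertible $A$, the optimality conditions become

$$
\delta u_t=g\big(v_t-y(z_{t+1})\big)-g(v_t),\qquad z_t=\Gamma(z_{t+1}-e\,\delta u_t)=:S_{v_t}(z_{t+1}).\tag{5}
$$

Every $z_s$ thus generates the optimal solution for the parameter $\theta=(\delta x_0,\delta\lambda_s)$. Since $y(e)=0$, each $S_a$ is a homeomorphism. It fixes the origin and has a Lipschitz constant that is bounded independently of $a$.

### 3.2 Size of a reduced subproblem

An additive constant does not affect the other blocks. The function to be described is therefore $V_f(\theta)=W_f(\theta)-W_f(0)$, with the norm $\|V\|=\sup_{|\theta|\le1}|V(\theta)|$.

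**Definition 1.** An *$\varepsilon$-reduction* is a map $\sigma$ on the set of data, together with an arbitrary rule that assigns to $\sigma(f)$ a function within distance $\varepsilon$ of $V_f$. Let $k(s,\varepsilon)$ be the least $k$ for which there is an $\varepsilon$-reduction with $\sigma$ continuous and $\mathbb R^k$-valued. Let $b(s,\varepsilon)$ be the least $b$ for which there is one with $\sigma$ arbitrary and $\{0,1\}^b$-valued.

Continuity prevents several real numbers from being packed into one. The choice $\sigma(f)=f$ shows that $k(s,\varepsilon)\le s$.

**Remark 2.** The reduced stage in [1] represents the optimal cost $\hat V(x_0,x_s)$ with both ends fixed. It determines $W_f$ through minimization of $\hat V+\lambda^Tx_s$ over $x_s$. More generally, any reduced problem that returns $(\lambda_0,x_s)$ within $\varepsilon$ for all $|\theta|\le1$ gives an $\varepsilon$-reduction, by integration of (3). The lower bounds below therefore apply whatever form the reduced problem has.

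**Lemma 1.** *Let the data set contain a $j$-dimensional closed Euclidean ball of radius $\delta$, and let $0<\tau<1$. Suppose that, on this ball, $\|V_f-V_{f'}\|\le2\varepsilon$ implies $|f-f'|\le\tau\delta$. Then $k(s,\varepsilon)\ge j$ and $b(s,\varepsilon)\ge j\log_2(1/\tau)$.*

*Proof.* If $\sigma(f)=\sigma(f')$, then $\|V_f-V_{f'}\|\le2\varepsilon$. By the Borsuk–Ulam theorem, a continuous map from the boundary sphere to $\mathbb R^{j-1}$ identifies two antipodal points, which is excluded. In the discrete case, each fibre lies in a ball of radius $\tau\delta$. Comparison of volumes gives at least $\tau^{-j}$ fibres. ∎

**Lemma 2.** *Let $|\theta_t|\le1$ for $0\le t<s$. Suppose that the matrix with rows $(u(f^\circ,\theta_t)-u(f^\circ,0))^T$ has least singular value at least $\beta>0$, and that the data set contains the ball of radius $\delta=r\beta/(4\sqrt s)$ around $f^\circ$. If $16s\varepsilon\le\tau r\beta^2$ with $0<\tau<1$, then $k(s,\varepsilon)=s$ and $b(s,\varepsilon)\ge s\log_2(1/\tau)$.*

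*Proof.* By (3), the matrix is minus the Jacobian of $J(f)=(V_f(\theta_t))_t$ at $f^\circ$. On the ball, the Jacobian differs from its value at $f^\circ$ by at most $2\sqrt s\,\delta/r=\beta/2$. Hence $|J(f)-J(f')|\ge\beta|f-f'|/2$. If $\|V_f-V_{f'}\|\le2\varepsilon$, then $|f-f'|\le4\varepsilon\sqrt s/\beta\le\tau\delta$, and Lemma 1 applies. ∎

## 4 Exact problem reduction

In this section the data set is $\mathbb R^s$, and stability is not needed.

**Theorem 1.** *Let Assumption 1 hold. If $\varphi$ is quadratic, then $k(s,0)\le2n$ for all $s$. Otherwise $k(s,0)=s$ for all $s$.*

*Proof.* See Appendix A.1. ∎

No smoothness is assumed. The theorem covers hard and soft input constraints, barriers, and added $\ell_1$ or Huber terms.

**Remark 3.** Some coupling through the state cost is necessary. Let $A=B=1$, $Q=0$ and $g(v)=2v+\sin v$. Then

$$W_f=x\lambda-\sum_t\big((f_t-\lambda)^2-\cos(f_t-\lambda)\big),$$

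so $V_f$ is determined by the three sums $\sum f_t$, $\sum\cos f_t$ and $\sum\sin f_t$.

The next theorem shows that, for rational penalties, all $s$ degrees of freedom appear at the lowest Taylor order that has room for them. For $D\ge2$, let

$$m_D=\binom{2n+D}{2n}-2n-1$$

be the number of multi-indices $\alpha\in\mathbb N^{2n}$ with $2\le|\alpha|\le D$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $\varphi$ be a rational penalty, and let $f$ be given by (4). For almost all $v\in\mathbb R^s$, the map $v\mapsto(\partial_\theta^\alpha V_f(0))_{2\le|\alpha|\le D}$ has rank $\min(s,m_D)$.*

*Proof.* See Appendix A.2. ∎

## 5 Approximate problem reduction

From now on the data set is $[-F,F]^s$, where $F$ is a fixed constant. For the lower bounds, $F$ is taken sufficiently large in terms of the plant and $\varphi$, so that for instance the input bounds can become active.

### 5.1 Upper bounds

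**Theorem 3.** *Let Assumption 2 hold. The following bounds hold uniformly in $s$ as $\varepsilon\to0$.*

*(a) For every $\varphi$, $k(s,\varepsilon)=\mathcal O(L)$ and $b(s,\varepsilon)=\mathcal O(L^2)$.*

*(b) For a rational penalty, $k(s,\varepsilon)=\mathcal O(L^{2n/(2n+1)})$ and $b(s,\varepsilon)=\mathcal O(L^{1+2n/(2n+1)})$.*

*Proof.* See Appendix A.3. ∎

Part (a) is the truncation argument of [9, 10], adapted to (1). In part (b), $T$ stages are kept at each end and the interior is replaced by a Taylor polynomial of degree $D$. The boundary values of the interior move by only $e^{-\gamma T}$ for some $\gamma>0$, so the error is about $e^{-\gamma TD}$. Minimization of the size $T+D^{2n}$ subject to $TD\approx L$ gives the exponent.

### 5.2 Lower bounds

**Theorem 4.** *Let Assumptions 1–3 hold and let $F$ be sufficiently large. There is a constant $C_1$ such that the following hold for all $s\ge2$.*

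*(a) For input bounds and $0<\varepsilon\le e^{-C_1s}$,*

$$k(s,\varepsilon)=s,\qquad b(s,\varepsilon)\ge sL/2 .$$

*(b) For a rational penalty and $0<\varepsilon\le\exp(-C_1s^{1+1/(2n)})$,*

$$k(s,\varepsilon)\ge s/2,\qquad b(s,\varepsilon)\ge sL/8 .$$

*Proof.* See Appendix A.4. ∎

**Corollary 1.** *Under the assumptions of Theorem 4, $\sup_sk(s,\varepsilon)$ and $\sup_sb(s,\varepsilon)$ have the orders in the table of Section 1 as $\varepsilon\to0$. The first row refers to $\varphi(u)=ru^2/2$.*

*Proof.* For the last two rows, take the largest $s$ allowed in Theorem 4 and compare with Theorem 3. For the first row, $V_f$ is a fixed quadratic form plus $\theta^T\nabla V_f(0)$. The vector $\nabla V_f(0)$ is bounded by (3) and (8), so it can be rounded to $\mathcal O(L)$ bits. For $s=1$ it equals $(0,f_0B/r)$, which requires $\Omega(L)$ bits and at least one real number. ∎

The lower bounds keep their order when $s$ is restricted to powers of two. They therefore apply to the block lengths in the binary tree of [1], once the horizon is long enough.

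### 5.3 The stability assumption

The integrator below satisfies Assumptions 1 and 3, but not Assumption 2.

**Theorem 5.** *Let $n=1$, $A=B=Q=r=1$ and $F=3$, with input bounds. Then $k(s,\varepsilon)=s$ whenever $\varepsilon<2^{-10}s^{-7}$. In particular, $\sup_sk(s,\varepsilon)=\Omega(\varepsilon^{-1/7})$.*

*Proof.* See Appendix A.5. ∎

**Remark 4.** Pre-stabilization, $u_t=Kx_t+\tilde u_t$, is a change of variables in (1). It leaves $V_f$ unchanged and cannot avoid Theorem 5. This concerns reduction of the constrained problem, not of a single Newton step.

## 6 Conclusions

For generic single-input plants, the exact reduction of [1] extends to no strongly convex input cost other than a quadratic one. For such plants that are also stable and rational, the optimal size of an approximate reduction has been determined for input bounds and for rational penalties. Without stability, the size can be exponentially larger.

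The bounds concern a description that is formed before the boundary values are known, as in [1]. They do not restrict methods that iterate between blocks. The upper bounds count information and not arithmetic operations. Sharp results for several inputs, the dependence on the barrier parameter, and the exact exponent in Theorem 5 are left open.

## A Proofs

### A.1 Proof of Theorem 1

If $g$ is affine, then $u$ is affine in $(f,\theta)$ by (2). By (3), $V_f$ is then a fixed quadratic form plus $\theta^T\nabla V_f(0)$, so $2n$ numbers suffice.

Let $g$ be non-affine. By the uniform Lipschitz bound on $S_a$, there is an open ball $Z$ around the origin such that $z_s\in Z$ gives $|\theta|\le1$ for every $v$. It suffices to find $v$ for which $\delta u_0,\dots,\delta u_{s-1}$ are linearly independent functions of $z_s\in Z$. Their values at some $s$ points then form a nonsingular matrix, and Lemma 2 applies with $\varepsilon=0$.

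*Case 1: $g$ solves no nontrivial homogeneous linear differential equation with constant coefficients.*

First, on every open interval $I\ni0$, the functions $\xi\mapsto g(a-\xi)$, $a\in\mathbb R$, span a space of infinite dimension. Suppose that the dimension were $d<\infty$. For a test function $\chi$ supported in $I$, integration against $\chi,\chi',\dots,\chi^{(d)}$ gives $d+1$ dependent functionals on that space. Hence $\sum_{i=0}^dc_i(\chi*g)^{(i)}=0$ on $\mathbb R$ for some unit vector $c$. Let $\chi$ tend to the Dirac measure, along a sequence for which $c$ converges. Then $\sum c_ig^{(i)}=0$ in the sense of distributions, a contradiction.

Now choose $v_{s-1},\dots,v_0$ in this order. The map $z_s\mapsto z_{t+1}$ is a homeomorphism that depends only on $v_{t+1},\dots,v_{s-1}$. Thus $y(z_{t+1})$ covers an interval around $0$ as $z_s$ ranges over $Z$. By (5) and the preceding paragraph, the functions $\delta u_t$ for different $v_t$ span an infinite-dimensional space. Some $v_t$ therefore places $\delta u_t$ outside the span of $\delta u_{t+1},\dots,\delta u_{s-1}$.

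*Case 2: $g$ solves such an equation.*

Then $g$ is entire. It is not a polynomial, because it is Lipschitz on $\mathbb R$ and not affine.

Let $\mathcal T(h)$ be the Nevanlinna characteristic of an entire function $h$ at radius $R\to\infty$. It is subadditive up to a bounded term, and $\mathcal T(h)/\log R\to\infty$ if $h$ is transcendental. Clunie's theorem [19] states that $\mathcal T(p\circ h)/\mathcal T(h)\to\infty$ when $p$ and $h$ are transcendental entire functions.

Fix any $v$, and restrict (5) to the complex line $z_s=\xi\,(0,B)$. Then $\delta u_{s-1}$ is transcendental in $\xi$. For $t<s-1$,

$$
y(z_{t+1})=y(\Gamma^{s-1-t}z_s)-\sum_{i=1}^{s-1-t}y(\Gamma^ie)\,\delta u_{t+i},\qquad y(\Gamma e)=B^TQA^{-1}B\ne0 .
$$

Downward induction gives $\mathcal T(y(z_{t+1}))\sim\mathcal T(\delta u_{t+1})$ and, by Clunie's theorem, $\mathcal T(\delta u_t)/\mathcal T(\delta u_{t+1})\to\infty$. No $\delta u_t$ is then a linear combination of the later ones. By the identity theorem, independence also holds for real $\xi$ near $0$. ∎

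### A.2 Proof of Theorem 2

The function $g$ is real analytic and algebraic. The derivatives $g'',\dots,g^{(D)}$ are linearly independent. Otherwise $g$ would be entire and algebraic, hence a polynomial, and hence affine by the Lipschitz bound.

Let $\mathfrak g$ be the space of polynomials in $z$ with terms of degrees $2,\dots,D$. It has dimension $m_D$. It is a Lie algebra under the Poisson bracket $\{\cdot,\cdot\}$ when terms of higher degree are discarded. Composition with a smooth symplectic map that fixes the origin is an automorphism of $\mathfrak g$.

The matrix $\Gamma$ is symplectic. Also, $S_a=\Gamma\circ K_a$, where $K_a$ is the time-one flow of the Hamiltonian $h_a=\int_0^{y}(g(a)-g(a-\xi))\,d\xi$. Put

$$
X(a)=\partial_ah_a=\sum_{l=2}^Dg^{(l)}(a)\frac{(-y)^l}{l!}\in\mathfrak g .\tag{6}
$$

Let $\Psi_v=S_{v_0}\circ\dots\circ S_{v_{s-1}}$. By the chain rule, $\partial_{v_t}\Psi_v$ is the Jacobian of $\Psi_v$ applied to the Hamiltonian vector field of

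$$
X_t=X(v_t)\circ S_{v_{t+1}}\circ\dots\circ S_{v_{s-1}},
$$

up to terms of degree $D$ and higher. Hence the Taylor polynomial of $\Psi_v$ of degree $D-1$, as a function of $v$, has rank equal to the dimension of

$$\mathcal L(v)=\operatorname{span}(X_0,\dots,X_{s-1})\subseteq\mathfrak g .$$

By analyticity, this dimension has the same value $d_s$ for almost all $v\in\mathbb R^s$. Clearly $d_1=1$ and $d_s\le d_{s+1}\le d_s+1$. To prove $d_s=\min(s,m_D)$, suppose that $d_{j+1}=d_j$. It will be shown that $d_j=m_D$.

*Step 1: the span is a fixed subalgebra.* For almost all $v$, the first of any $j+1$ consecutive $X_t$ lies in the span of the other $j$. Thus $d_s=d_j$ for all $s\ge j$. For $v,v'\in\mathbb R^j$,

$$
\mathcal L(v,v')=\mathcal L(v)\circ\Psi_{v'}+\mathcal L(v').
$$

Almost everywhere all three spaces have dimension $d_j$, so $\mathcal L(v)=\mathcal L(v')\circ\Psi_{v'}^{-1}$. By Fubini's theorem, $\mathcal L(v)$ equals one fixed space $\mathfrak h$ for almost all $v\in\mathbb R^j$.

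For almost all $(v,a)\in\mathbb R^{j+1}$, the space $\mathcal L(v,a)$ is spanned by its last $j$ generators and therefore equals $\mathfrak h$. It contains $X(a)$ and $\mathfrak h\circ S_a$. By continuity,

$$
X(a)\in\mathfrak h,\qquad\mathfrak h\circ S_a=\mathfrak h\qquad\text{for all }a .
$$

Differentiation in $a$ gives $\{\mathfrak h,X(a)\}\subseteq\mathfrak h$. Composition with the maps $S_a$ then gives $\{\mathfrak h,X_t\}\subseteq\mathfrak h$ for all $t$. Hence $\mathfrak h$ is a subalgebra.

*Step 2: the subalgebra is all of $\mathfrak g$.* By (6) and the independence of the derivatives of $g$, $\mathfrak h$ contains $y^2,\dots,y^D$. It thus contains $h_a$ and is invariant under composition with $K_a$. It is then also invariant under composition with $\Gamma$. With $y_i=y\circ\Gamma^i$, it contains every power $y_i^l$, $2\le l\le D$. Moreover,

$$\{y_i,y_{i+1}\}=\pm B^TQA^{-1}B\neq0 .$$

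Suppose that $\mathfrak h$ contains all quadratic forms in $y_0,\dots,y_i$. For $p\in\operatorname{span}(y_0,\dots,y_i)$,

$$
\{py_i,\,y_{i+1}^2\}=2\{y_i,y_{i+1}\}\,py_{i+1}+2\{p,y_{i+1}\}\,y_iy_{i+1}.
$$

The choice $p=y_i$ gives $y_iy_{i+1}\in\mathfrak h$, and then $py_{i+1}\in\mathfrak h$ for every such $p$. By induction and Assumption 3, $\mathfrak h$ contains all quadratic forms. These form the Lie algebra $\mathfrak{sp}(2n)$, which acts irreducibly on the homogeneous polynomials of each degree. Since $y^l\in\mathfrak h$, it follows that $\mathfrak h=\mathfrak g$.

*Step 3: return to the value function.* By (3), the derivatives of $V_f$ of orders $2,\dots,D$ at $0$ determine the Taylor polynomials of degree $D-1$ of the maps $\theta\mapsto z_0$ and $\theta\mapsto z_s$. Both maps are smooth by (2) and the implicit function theorem. The second has a smooth inverse by (5). The Taylor polynomial of $\Psi_v:z_s\mapsto z_0$ is therefore a smooth function of those derivatives. Their rank is at least $d_s=\min(s,m_D)$, and it cannot be larger. ∎

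### A.3 Proof of Theorem 3

Let $d(t)=\min(t,s-t)$. By Assumption 2, there is $\rho<1$ such that

$$\|A^t\|\le C\rho^t,\qquad |M_{ti}|\le C\rho^{|t-i|},\qquad |E_t|\le C\rho^{d(t)} .$$

The first lemma is the usual estimate with exponential weights, due to Combes and Thomas.

**Lemma 3.** *There is $\gamma>0$, with $e^\gamma\rho<1$, such that the following holds. Let $P$ be a positive diagonal matrix whose consecutive entries differ by a factor of at most $e^\gamma$. If $u,u'$ solve (2), with $p=f-E\theta$ and $p'=f'-E\theta'$, then*

$$
|P(u-u')|\le(2/r)\,|P(p-p')| .\tag{7}
$$

*Proof.* The absolute row and column sums of $PMP^{-1}-M$ are at most $C\sum_{j\ge1}\rho^j(e^{\gamma j}-1)$. For small $\gamma$, its norm is thus at most $r/2$. Put $w=P(u-u')$. Strong monotonicity of $\partial\varphi$ in each coordinate gives

$$r|w|^2\le w^TP(p-p')-w^TPMP^{-1}w\le|w|\,|P(p-p')|+\tfrac r2|w|^2 .\qquad∎$$

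For bounded $\theta$ and bounded entries of $f$, this has two consequences:

$$
|u_t(f,\theta)|\le C,\qquad |u_t(f,\theta)-u_t(f,0)|\le Ce^{-\gamma d(t)} .\tag{8}
$$

For the first, use $P_{ii}=e^{-\gamma|i-t|}$ and compare with $u'=g(0)\mathbf 1$, $p'=Mu'$. For the second, use $P_{ii}=e^{\gamma d(i)}$. Since $e^\gamma\rho<1$, both bounds also hold for $x_t$ and $\lambda_t$.

*Part (a).* By (3) and (7) with $P_{tt}=e^{-\gamma d(t)}$,

$$
\|V_f-V_{f'}\|^2\le C\sum_te^{-2\gamma d(t)}(f_t-f_t')^2 .
$$

It suffices to keep those $f_t$ with $d(t)\le CL$, and each of them can be rounded to $\mathcal O(L)$ bits.

**Lemma 4.** *Let $\varphi$ be a rational penalty, and let $\theta$ and the entries of $f$ be bounded by a constant. There is $\eta_0>0$, independent of $s$, such that $\nabla_\theta W$ extends holomorphically, with norm at most $C$, to the complex Euclidean ball of radius $\eta_0$ around $(f,\theta)$.*

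*Proof.* Write (2) as $v+Mg(v)=f-E\theta$. By (8), the entries of $v$ lie in a fixed compact interval. Near this interval $g$ is holomorphic with bounded second derivative. With $G=\operatorname{diag}g'(v_t)$,

$$(I+MG)^{-1}=I-MG^{1/2}(I+G^{1/2}MG^{1/2})^{-1}G^{1/2}$$

has norm at most $1+\|M\|/r$. The remainder after linearization has Lipschitz constant $\mathcal O(\eta)$ on a complex Euclidean ball of radius $\eta$ around $v$. The contraction principle gives a holomorphic solution on a ball of fixed radius, and (3) gives the bound. ∎

*Part (b).* Put $T=\lceil L^{2n/(2n+1)}\rceil$ and $D=\lceil C_2L/T\rceil$, with $C_2$ large. If $s\le2T$, keep all data, rounded as in part (a) when bits are counted.

Otherwise, let $G_f$ be the gradient of the value function (1) of the inner block $T\le t<s-T$. In the solution of the whole block, the inner block has the parameter $\zeta=(x_T,\lambda_{s-T})$. Let $\zeta_f$ be its value at $\theta=0$. Define $\sigma(f)$ to consist of

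- the $2T$ outer entries of $f$,
- the vector $\zeta_f$, and
- the Taylor coefficients of $G_f$ at $\zeta_f$ up to degree $D$.

This map is continuous and has $\mathcal O(T+D^{2n})=\mathcal O(L^{2n/(2n+1)})$ components. By Lemma 4, each component is bounded by $C^D$, so rounding it to accuracy $\varepsilon^2$ takes $\mathcal O(L)$ bits.

It remains to show that $\|V_f-V_{f'}\|\le\varepsilon$ whenever $\sigma(f)$ and $\sigma(f')$ agree within $\varepsilon^2$ in each component. The rule in Definition 1 can then return $V_{f'}$ for any $f'$ that is consistent with the message.

Fix $|\theta|\le1$, and let $u$ and $\zeta$ belong to the solution for $(f,\theta)$. By (8), $|\zeta-\zeta_f|\le Ce^{-\gamma T}$. Both Taylor remainders at this displacement are at most $(Ce^{-\gamma T})^{D+1}\le\varepsilon^2$ for small $\varepsilon$. The coefficients and the centres agree within $\varepsilon^2$, and $G_{f'}$ is Lipschitz. Hence

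$$
|G_f(\zeta)-G_{f'}(\zeta)|\le C\varepsilon^2 .\tag{9}
$$

Let $\tilde u$ equal $u$ on the outer stages. On the inner stages, let it be the optimal input of the inner block for the data $f'$ and the parameter $\zeta$. By (3) and (9), the joined trajectories have a costate mismatch at time $T$ and a state mismatch at time $s-T$, both $\mathcal O(\varepsilon^2)$.

Since $A$ is stable, the true states and costates generated by $\tilde u$ differ from the joined ones by at most

$$C\varepsilon^2\big(\rho^{|t-T|}+\rho^{|t-s+T|}\big).$$

Thus $\tilde u$ is exactly optimal for some data $f''$ with $|f''-f'|\le C\sqrt T\varepsilon^2$, and $|\nabla V_{f''}(\theta)-\nabla V_f(\theta)|\le C\varepsilon^2$. By (3) and the Lipschitz dependence of $u$ on the data,

$$|\nabla V_{f'}(\theta)-\nabla V_f(\theta)|\le C\sqrt T\varepsilon^2\le\varepsilon .$$

Integration from $\theta=0$ completes the proof. ∎

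### A.4 Proof of Theorem 4

The construction for input bounds saturates all inputs and then releases them one at a time.

**Lemma 5.** *Consider input bounds. Let $\bar u\in\{-1,1\}^s$, $m_t\ge0$ and $0<\eta\le r$, and put*

$$\delta_t=\frac{\eta}{r+M_{tt}},\qquad f_t^\circ=\big((rI+M)\bar u\big)_t+m_t\bar u_t .$$

*Suppose that the points $\theta_t$ satisfy*

$$
\bar u_tE_t\theta_t=m_t+\eta,\qquad m_i-\bar u_iE_i\theta_t\ge|M_{it}|\,\delta_t\quad(i\ne t).\tag{10}
$$

*Then the matrix in Lemma 2 is diagonal, with entries $-\bar u_t\delta_t$.*

*Proof.* A feasible $u$ is optimal if the residual $f^\circ-E\theta-(rI+M)u$ vanishes in the free components and has the sign of $u$, or is zero, in the saturated ones. This holds for $\bar u$ at $\theta=0$. At $\theta_t$, replace $\bar u_t$ by $(1-\delta_t)\bar u_t$. The first condition in (10) makes residual $t$ zero. The second preserves the sign conditions in all other components. ∎

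*Part (a).* Setting $\delta u=0$ in the second equation of (5) gives $E_t\theta=y(\Gamma^{s-1-t}z_s)$, where $z_s\mapsto\theta$ is a linear bijection. If two rows of $E$ were parallel, then $y\circ\Gamma^j=cy$ for some $j\ge1$. Assumption 3 would give $\Gamma^j=cI$. This is impossible, because $\Gamma$ has eigenvalues both inside and outside the unit circle.

The entries of $E$ are bounded rational numbers with a common denominator of at most $e^{Cs}$. Any two rows therefore have a $2\times2$ minor of magnitude at least $e^{-Cs}$. It follows that

$$|E_t|\ge e^{-Cs},\qquad 1-\cos\angle(E_i,E_t)\ge e^{-Cs}\quad(i\neq t).$$

Choose a constant $0<c\le1/2$ with $c|E_t|\le1$, and set

$$
\bar u=\mathbf 1,\qquad m_t=c|E_t|,\qquad\theta_t=\Big(c+\frac{\eta}{|E_t|}\Big)\frac{E_t^T}{|E_t|}.
$$

The first condition in (10) holds, and $m_i-E_i\theta_t\ge e^{-Cs}-\eta e^{Cs}$ for $i\ne t$. With $\eta=e^{-C_3s}$ and $C_3$ large, the second condition holds as well, and $|\theta_t|\le1$. The entries of $f^\circ$ are bounded independently of $s$. Lemma 2 now applies with $\beta\ge e^{-Cs}$ and $\tau=\sqrt\varepsilon$, provided that $F$ and $C_1$ are large.

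*Part (b).* Let $D\ge2$ be the least integer with $m_D\ge s$. Then $D\le Cs^{1/(2n)}$. By Theorem 2, one can select $s$ of the derivatives $\partial_\theta^\alpha V_f(0)$, $2\le|\alpha|\le D$, whose Jacobian with respect to $\bar u=g(v)$ is not identically singular. Call this vector $J$. Fix $0<a\le1$ such that $[-a,a]$ lies in the domain of $\varphi$.

*Step 1: the Jacobian determinant is an integer polynomial over a controlled denominator.* Differentiation of the optimality conditions with respect to a component of $\theta$ gives

$$
\dot x_{t+1}=A\dot x_t+B\dot u_t,\qquad\dot\lambda_t=Q\dot x_t+A^T\dot\lambda_{t+1},\qquad\varphi''(u_t)\dot u_t+B^T\dot\lambda_{t+1}=0,
$$

where $(\dot x_0,\dot\lambda_s)$ is a coordinate vector. Clear the denominators in each row. The resulting system has $\mathcal O(s)$ rows, and each row has $\mathcal O(1)$ nonzero entries. Each entry is one of finitely many fixed integer polynomials, evaluated at one $u_t$.

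The determinant $\Delta(u)$ of this system is an integer polynomial of degree $\mathcal O(s)$. On $[-a,a]^s$ it is nonzero, since $M+\operatorname{diag}\varphi''(u_t)\succ0$. Hadamard's inequality gives $|\Delta|\le e^{Cs}$ there.

By Cramer's rule and (3), all entries of $\partial u/\partial\theta$ and $\nabla_\theta^2V_f$ are integer polynomials in $u$ of degree $\mathcal O(s)$, divided by $\Delta$. By the chain rule, each further derivative in $\theta$ raises the power of $\Delta$ by two and the degree of the numerator by $\mathcal O(s)$. Every entry of $\partial J/\partial\bar u$ is therefore an integer polynomial of degree $\mathcal O(Ds)$, divided by $\Delta^{2D}$. Consequently,

$$
\det\frac{\partial J}{\partial\bar u}=\frac{\Pi(\bar u)}{\Delta(\bar u)^{2Ds}},\qquad0\ne\Pi\in\mathbb Z[\bar u],\qquad\deg\Pi\le CDs^2 .
$$

*Step 2: the determinant is large at some point.* Let $c_\nu\bar u^\nu$ be a term of $\Pi$ of highest total degree, and substitute $\bar u_t=a\cos\omega_t$. No other term contributes to the Fourier coefficient at frequency $\nu$, so this coefficient equals $c_\nu(a/2)^{\deg\Pi}$. Since $|c_\nu|\ge1$, some $\bar u^\circ\in[-a,a]^s$ has $|\Pi(\bar u^\circ)|\ge(a/2)^{\deg\Pi}$.

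The corresponding data $f^\circ=\varphi'(\bar u^\circ)+M\bar u^\circ$ have entries of magnitude at most $F-1$ if $F$ is large. Also $\|\partial f/\partial\bar u\|\le C$. Hence

$$
\Big|\det\frac{\partial J}{\partial f}(f^\circ)\Big|\ge e^{-CDs^2}.\tag{11}
$$

*Step 3: half of the singular values are large.* By Lemma 4 and Cauchy's estimates, the first and second derivatives of $J$ in $f$ have norm at most $\sqrt s\,D!\,C^D\le e^{CDs}$. Together with (11), this shows that the $j=\lceil s/2\rceil$ largest singular values of $\partial J/\partial f$ at $f^\circ$ are at least $e^{-CDs}$.

Take the ball around $f^\circ$ of radius $\delta=e^{-C_4Ds}$ in the directions of the corresponding right singular vectors. For $C_4$ large, the bound on the second derivative gives

$$
|f-f'|\le e^{CDs}\,|J(f)-J(f')|\tag{12}
$$

on this ball.

*Step 4: close value functions have close derivatives.* Let $\|V_f-V_{f'}\|\le2\varepsilon$, and put $h=\varepsilon^{1/(2D)}$. This number is small when $C_1$ is large. By Lemma 4, the Taylor polynomial of $V_f-V_{f'}$ of degree $2D-1$ is bounded on $[-h,h]^{2n}$ by

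$$2\varepsilon+(Ch)^{2D}\le C^D\varepsilon .$$

Expansion in Chebyshev polynomials bounds its coefficients of degree $l\le D$ by $C^Dh^{-l}\varepsilon\le C^D\sqrt\varepsilon$. Thus $|J(f)-J(f')|\le e^{CDs}\sqrt\varepsilon$.

Since $Ds\le Cs^{1+1/(2n)}$, inequality (12) gives $|f-f'|\le\varepsilon^{1/4}\delta$ for $C_1$ large. Lemma 1 with $\tau=\varepsilon^{1/4}$ completes the proof. ∎

### A.5 Proof of Theorem 5

For the integrator, $E_t=(s-1-t,\,1)$ and $M_{it}=s-1-\max(i,t)$. In particular, $0\le M_{it}\le M_{tt}\le s-1$.

Let $\bar u$ repeat the pattern $1,-1,-1,1$. At $\theta=0$ the states repeat $0,1,0,-1$, so every entry of $M\bar u$ has magnitude at most one. Put

$$
\xi_t=\frac{s-1-t}{s},\qquad m_t=\frac{1+\xi_t^2}{4},\qquad\eta=\frac1{8s^2},\qquad\theta_t=\bar u_t\Big(\frac{\xi_t}{2s},\ \frac{1-\xi_t^2}{4}+\eta\Big).
$$

Then $|\theta_t|\le1$ and $\bar u_tE_t\theta_t=m_t+\eta$. For $i\neq t$,

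$$
m_i-|E_i\theta_t|=\tfrac14(\xi_i-\xi_t)^2-\eta\ge\eta\ge M_{it}\delta_t .
$$

Lemma 5 applies, with $|f^\circ_t|\le5/2$ and $\delta_t\ge1/(8s^3)$. Lemma 2 with $\beta=1/(8s^3)$ gives $k(s,\varepsilon)=s$ whenever $\varepsilon<2^{-10}s^{-7}$. ∎
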